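# NEARLY TIGHT BOUNDS FOR THE LEAST NORM PATH OF A LINEAR PROGRAM WITH A RANDOMLY PERTURBED RIGHT HAND SIDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least 2-norm solution of a solvable linear program is the end of a piecewise linear path of solutions of quadratic programs. We determine the worst expected number of breakpoints of this path, up to logarithmic factors, when only the right hand side is perturbed at random.

Let the program have $n$ variables, any objective, and $m$ inequalities with rows of norm at most one. Add independent Gaussian noise of standard deviation $\sigma$ to every right hand side, and let $\rho=R/\sigma\ge1$. The expected number of breakpoints of norm at most $R$ is then $O(\rho\min\{n,\rho^2\}\ln^{7/2}(3m\rho))$. These are all the breakpoints if the least norm solution has norm at most $R$.

If $\rho$ and $n/\ln\rho$ exceed an absolute constant, the bound is attained up to logarithmic factors. This is so even if one counts only the nonoptimal points at which the path stands still. The upper bound also holds for a pivoting algorithm which, on perturbed programs with a solution of norm at most $R$, computes the least norm solution, a dual solution and the exact threshold of the regularization parameter.

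AMS (MOS) Subject Classifications: 90C05, 90C20, 90C31

Key Words: Linear programming, Least norm solution, Parametric quadratic programming, Smoothed analysis

## SIGNIFICANCE AND EXPLANATION

The smallest solution of a linear program can be found by adding a quadratic term to the objective and gradually reducing its weight. On the way, the solution may change direction, or appear to have converged, many times. We find how often this can happen, up to logarithmic factors, when the right hand side contains random errors. The matrix is left unchanged, so the result covers sparse and badly conditioned problems.

## 1. INTRODUCTION

If the linear program $\max\{c^Tx: Ax\le b\}$ is solvable, its least 2-norm solution minimizes $\frac\varepsilon2x^Tx-c^Tx$ over the feasible set for every $\varepsilon$ below a positive threshold $\varepsilon^*$ [1], [2]. Methods based on this fact preserve the sparsity of $A$ [3]. However, $\varepsilon^*$ is unknown, and the minimizer may stay fixed over an interval of values of $\varepsilon$ and then move again. We call such an interval a *false plateau*.

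Lucidi [4] gave a test which, under a linear independence assumption, distinguishes the final plateau from the false ones. He proposed to decrease $\varepsilon$ until the test is passed. This leaves open how many false plateaus, and how many changes of the active set, lie on the way.

The threshold itself has been studied further in [5] and [6]. For the closely related paths of support vector machines and of the Lasso, the number of pieces can be exponential [7], [8]. Smoothed analysis [9] asks whether such examples survive small random errors. It gives polynomial bounds for the simplex method, see [9] and [10]. The closest earlier result on a regularization path is the polynomial bound of Li and Singer [11] for the Lasso, which is of degree six in the number of variables and in $1/\sigma$.

Those analyses perturb every entry of the matrix and so destroy its sparsity. Perturbations of the right hand side alone were used for the shadow vertex simplex method by Kelner and Spielman [12] and by Bach, Black, Huiberts and Kafer [13]. There the path involves a random objective, and the bounds depend on the shape of the feasible set. The analysis in [13] also uses an optimality tolerance.

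Here both $A$ and $c$ are fixed. Suppose that the rows of $A$ have norm at most one and that every $b_j$ carries independent Gaussian noise of standard deviation $\sigma$. Our main result is that, for $R\ge\sigma$, the expected number of breakpoints of norm at most $R$ is at most

$$\frac R\sigma\,\min\Big\{n,\frac{R^2}{\sigma^2}\Big\}$$

up to logarithmic factors. This order is attained, again up to such factors, when $R/\sigma$ and $n/\ln(R/\sigma)$ are large enough.

The bound does not involve $c$, $\varepsilon^*$ or any condition number of $A$. For $n\ge R^2/\sigma^2$ it does not involve the dimension either. We know of no earlier polynomial bound for the least norm path of a general linear program in this model. The result concerns the path and the pivots needed to follow it. It does not bound the number of iterations of the relaxation methods of [3] and [4].

Section 2 describes the path. Section 3 proves the upper bound by estimating first the number of breakpoints per unit length and then the length. Section 4 proves the lower bound, and section 5 gives the algorithm.

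Our notation follows [4]. Row $j$ of the $m\times n$ matrix $A$ is $A_j$, and $A_S$ consists of the rows with indices in $S$. The 2-norm is $\|\cdot\|$, the projection of $y$ on $X$ is $p_2(y,X)$, and $\mathbf 1$ is the vector of ones. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes positive absolute constants, not always the same.

## 2. THE PATH OF THE QUADRATIC PROGRAMS

Let the linear program be

$$\text{Max } c^Tx\quad\text{s.t. } x\in X=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where any sign constraints are included among the rows of $A$. If $X\neq\emptyset$, we put $t=1/\varepsilon$ and define the *least norm path*

$$x(t)=p_2(tc,X)=\operatorname*{argmin}_{x\in X}\ \tfrac12\|x\|^2-tc^Tx,\qquad t\ge0 .$$

It is characterized by the KKT conditions

$$x+A^T\lambda=tc,\qquad Ax\le b,\qquad\lambda\ge0,\qquad\lambda^T(b-Ax)=0.\tag{2}$$

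For a set $S$ of linearly independent rows, possibly empty, let $J_S$ be the orthogonal projector on the null space of $A_S$. Put

$$\lambda^S(t)=(A_SA_S^T)^{-1}(tA_Sc-b_S),\qquad x^S(t)=A_S^T(A_SA_S^T)^{-1}b_S+tJ_Sc .$$

Define $f^S_j(t)=\lambda^S_j(t)$ for $j\in S$, and $f^S_j(t)=b_j-A_jx^S(t)$ for $j\notin S$. The nonempty intervals $I_S=\{t\ge0:f^S(t)>0\}$ are the *pieces* of the path. The following facts are standard in parametric quadratic programming [14].

**PROPOSITION 1.** For almost every $b$ with $X\ne\emptyset$ the following hold.

a) On $I_S$ the active set is $S$ and $x(t)=x^S(t)$. The pieces cover $[0,\infty)$ except for finitely many positive *breakpoints*.

b) Each breakpoint separates two pieces $I_S$ and $I_{S\setminus\{j\}}$. At the breakpoint the active set is $S$ and $\lambda_j=0$.

c) Let $I_S$ be the last piece. If $J_Sc\neq0$, then (1) is unbounded. Otherwise $x^S$ is the least norm solution, and $u=(A_SA_S^T)^{-1}A_Sc$, completed by zeros, solves the dual of (1). In this case the largest threshold $\varepsilon^*$ is the reciprocal of the left end of $I_S$, with $1/0=\infty$.

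**PROOF.** For almost every $b$, the system $A_Sx=b_S$ is inconsistent whenever the rows of $A_S$ are dependent. For independent rows, $f^S(0)$ is an invertible linear function of $b$, and the slope of $f^S$ does not depend on $b$. Hence, for almost every $b$, no component of any $f^S$ vanishes at $0$ and no two components vanish together.

The first assertion of a) follows from (2). Conversely, let $S$ be the active set at $t$. Then $x(t)=x^S(t)$, and either $t\in I_S$ or exactly one multiplier $\lambda^S_j(t)$ vanishes. The latter occurs for finitely many $t$, all positive. In that case put $S'=S\setminus\{j\}$. We have $f^{S'}(t)=f^S(t)$ and, identically,

$$f_j^S=-f_j^{S'}/\|J_{S'}A_j^T\|^2 .$$

Thus $I_S$ and $I_{S'}$ lie on opposite sides of $t$. This proves a) and b).

On the last piece the slope of $f^S$ is nonnegative, which means $u\ge0$ and $AJ_Sc\le0$. So either $J_Sc$ is an improving ray, or $c=A_S^Tu$ and $x^S$ is optimal. An optimal point on the path has least norm, by the definition of $x(t)$. Finally, $S$ is the active set only on the closure of $I_S$. □

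A *plateau* is a piece with $J_Sc=0$. It is *false* if it is not the last piece. On a plateau, the extrapolation of multipliers in [4] gives the vector $u$ above, and the test of [4] amounts to $u\ge0$.

On each piece $\dot x=J_Sc$ is orthogonal to $x^S(0)$. Therefore

$$\frac d{dt}\,c^Tx=\|\dot x\|^2,\qquad \frac d{dt}\,\|x\|^2=2t\|\dot x\|^2.\tag{3}$$

Let $N(R)$ be the number of breakpoints with $\|x(t)\|\le R$, and let $N(R)=0$ if $X=\emptyset$. By (3) the norm is nondecreasing along the path. So if (1) has a solution of norm at most $R$, then $N(R)$ counts all the breakpoints and bounds the number of false plateaus.

## 3. RANDOM PERTURBATION OF THE RIGHT HAND SIDE

We make the following assumption.

**(H)** $A$, $\bar b$ and $c$ are fixed, and $\|A_j\|\le1$ for all $j$. The right hand side is $b=\bar b+\sigma g$, where $g$ has independent standard normal components.

Given $R\ge\sigma$, put

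$$\rho=R/\sigma,\qquad d=\min\{n,\rho^2\},\qquad M=3m\rho,\qquad \ell=\ln M .$$

In the proofs of this section we scale $x$ and $b$ so that $R=1$ and $\sigma=1/\rho$.

The *arc* is the path restricted to the interval $\mathcal T=\{t:\|x(t)\|\le1\}$, which may be empty. Let $L$ be its length and let $N=N(1)$. A superscript $-G$ denotes the same objects for the program with the constraints in $G$ deleted. They are independent of $b_G$. By (2), $x^{-G}(t)=x(t)$ whenever $\lambda_G(t)=0$. Deletion is used in a similar way in [11].

We begin with a rough bound, which will control exceptional events.

**PROPOSITION 2.** Under (H), every $G$ satisfies $E\,(L^{-G})^2\le E\,N^{-G}+1\le M^2$.

**PROOF.** For $t_1<t_2$ in the closure of one piece, (3) gives

$$\|x(t_2)-x(t_1)\|^2\le\|x(t_2)\|^2-\|x(t_1)\|^2 .$$

So the squared lengths of the segments of the arc add up to at most $1$. By the Cauchy–Schwarz inequality, $L^2\le N+1$.

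Put $\zeta_j(x)=(A_jx-\bar b_j)/\sigma$. A breakpoint of the arc at which index $j$ enters or leaves is a solution $t\in\mathcal T^{-j}$ of $A_jx^{-j}(t)=b_j$. We integrate the number of these solutions over $b_j$, one segment at a time. If $N_I$ is the number of breakpoints of the arc in a fixed interval $I$, this gives

$$E\,N_I\le\rho\sum_jE\int_{I\cap\mathcal T^{-j}}\varphi\big(\zeta_j(x^{-j}(t))\big)\,|A_j\dot x^{-j}(t)|\,dt.\tag{4}$$

In particular $E\,N\le\rho\sum_jE\,L^{-j}$.

Both estimates remain valid after any set $G$ is deleted. The finite number $\nu=\max_G(E\,N^{-G}+1)$ therefore satisfies $\nu\le1+m\rho\sqrt\nu$. Hence $\sqrt\nu\le1+m\rho\le M$. □

The next lemma is a known covering estimate, see [15].

**LEMMA 1.** For $\alpha\in(0,1]$ there is a set $V_\alpha\subset\mathbb R^n$, independent of $b$, with

$$\ln|V_\alpha|\le\min\{\ell/\alpha^2,\ n\ln(3/\alpha)\},$$

such that every $x$ with $\|x\|\le1$ satisfies $\|A(x-v)\|_\infty\le\alpha$ for some $v\in V_\alpha$.

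**PROOF.** An $\alpha$-net of the unit ball gives the second bound. For the first, start from $v=0$. While some $|A_j(x-v)|$ exceeds $\alpha$, add $\pm\alpha A_j^T$ to $v$, with the sign of $A_j(x-v)$. Each step decreases $\|x-v\|^2$ by at least $\alpha^2$. So there are at most $(2m+1)^{1/\alpha^2}$ possible outcomes. □

Put $Z=2\sqrt\ell\ge2$ and $\delta=\sigma/Z$. Define the weight $\psi_j(x)=\Phi(\zeta_j(x))$ if $\zeta_j(x)\ge-Z$, and $\psi_j(x)=0$ otherwise. Apart from the truncation, this is the probability that a fixed point $x$ violates constraint $j$.

The Mills ratio inequality $\varphi(z)\le(1+|z|)\Phi(-|z|)$ gives

$$\varphi(\zeta_j(x))\le4Z\,\psi_j(x)\,\big(1-\Phi(\zeta_j(x))\big)+M^{-2}.\tag{5}$$

Since $\varphi/\Phi$ is decreasing, it also gives $\varphi/\Phi\le2Z$ on $[-Z-2/Z,\infty)$. Hence

$$\Phi(z)\le e^4\,\Phi(z-2/Z)\qquad\text{for }z\ge-Z.\tag{6}$$

The following lemma uses the argument behind $\varepsilon$-nets [16].

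**LEMMA 2.** Fix a set $G$ of constraints and a number $K\ge1$. Let $V$ be a finite random set of points, independent of $b_G$. With probability at least $1-e^{-K}E|V|$ the following holds. If $A_Gx\le b_G$ and $\|A(x-v)\|_\infty\le\delta$ for some $v\in V$, then $\sum_{j\in G}\psi_j(x)\le120K$, and at most $120K$ constraints of $G$ are active at $x$.

**PROOF.** Condition on $V$ and fix $v\in V$. Put $\pi_j=\Pr(b_j<A_jv-\delta)=\Phi(\zeta_j(v)-1/Z)$.

If $\sum_{j\in G}\pi_j>K$, the probability that any $x$ satisfies the hypotheses with this $v$ is at most $\prod_{j\in G}(1-\pi_j)\le e^{-K}$.

Suppose that $\sum_{j\in G}\pi_j\le K$. By (6), $\psi_j(x)\le e^4\pi_j$, which gives the first conclusion. The number of active constraints in $G$ is at most $Y=|\{j\in G:b_j\le A_jv+\delta\}|$. By (6) again, $EY\le e^4K+m\Phi(-Z)\le e^4K+1$. As $Y$ is a sum of independent indicators, $Ee^Y\le e^{2EY}$. Thus $\Pr(Y>120K)\le e^{-K}$.

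Summing over $v$ completes the proof. □

Apply Lemma 2 to all the constraints, with $V=V_\delta$ and $K=\ln|V_\delta|+6\ell\le Cd\ell^2$. We obtain an event $\Omega_1$ of probability at least $1-M^{-6}$. On $\Omega_1$, every $x\in X$ with $\|x\|\le1$ satisfies

$$\sum_j\psi_j(x)\le Cd\ell^2,\qquad|\{j:A_jx=b_j\}|\le Cd\ell^2.\tag{7}$$

**PROPOSITION 3.** Assume (H). Let $I$ be a fixed interval, and let $L_I$ be the length of the part of the arc with $t\in I$. Then

$$E\,N_I\le C\rho\sqrt d\,\ell^2\,E\,L_I+C .$$

**PROOF.** We insert (5) in (4). By Proposition 2, the term $M^{-2}$ contributes at most $1$. The factor $1-\Phi(\zeta_j(x^{-j}(t)))$ is the conditional probability that $b_j>A_jx^{-j}(t)$. In that event $x$ and $x^{-j}$ coincide near $t$. Hence

$$E\,N_I\le1+4Z\rho\,E\int_{I\cap\mathcal T}\sum_j\psi_j(x(t))\,|A_j\dot x(t)|\,dt.\tag{8}$$

We next show that the constraints on which the velocity has a large component carry little weight.

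For $\alpha=2^{-i}$, $i\ge1$, and $v\in V_\alpha$, put $G=G(\alpha,v)=\{j:|A_jv|>\alpha\}$. These sets do not depend on $b$. Let $V$ consist of points spaced at distance $\delta$ along the arc $x^{-G}$, beginning at its initial point. Then $V$ is independent of $b_G$, and $E|V|\le1+M/\delta\le2M^3$.

Apply Lemma 2 to $G$ and $V$ with $K=10\ell/\alpha^2$. Its conclusion holds for all pairs $(\alpha,v)$ on an event $\Omega_2$ with

$$\Pr(\Omega_2^c)\le\sum_\alpha2M^{3-9/\alpha^2}\le CM^{-6}.$$

Assume $\Omega_1\cap\Omega_2$. Let $t\in\mathcal T$ lie in a piece $I_S$ with $\dot x\ne0$, and put $y=\dot x/\|\dot x\|$. Given $\alpha$, choose $v\in V_\alpha$ with $\|A(y-v)\|_\infty\le\alpha$.

Since $A_Sy=0$, the set $G=G(\alpha,v)$ is disjoint from $S$. So $x(t)$ lies on the arc $x^{-G}$. Moreover, $G$ contains every $j$ with $|A_jy|>2\alpha$. For $\tau\in(0,1]$ we choose $\alpha\in(\tau/4,\tau/2]$ and use also (7). This gives

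$$\sum_{j:\,|A_jy|>\tau}\psi_j(x(t))\le C\min\{d\ell^2,\ \ell/\tau^2\}.$$

Integration over $\tau$ yields

$$\sum_j\psi_j(x(t))\,|A_jy|\le C\sqrt d\,\ell^{3/2}.$$

Outside $\Omega_1\cap\Omega_2$ the integral in (8) is at most $mL$. By the Cauchy–Schwarz inequality and Proposition 2, this event contributes at most $CZ\rho m\cdot M\cdot M^{-3}\le C$. □

**REMARK.** By (3) and the Cauchy–Schwarz inequality, $L_I\le\sqrt K$ for $I=[t,2^Kt]$. So during $K\ge1$ prescribed consecutive halvings of $\varepsilon$ the arc has $O(\rho\ell^2\sqrt{dK})$ expected breakpoints. This does not bound $N$. Since $c$ is arbitrary, the number of halvings needed to reach $\varepsilon^*$ is not bounded in terms of $m$, $n$ and $\rho$.

We now show that, with high probability, only $O(d\ell^3)$ halvings produce appreciable motion, wherever they are located. Vavasis and Ye [17] proved a statement of this kind for the central path, in terms of a condition number of $A$. Our proof uses the volume of a set of multipliers and needs no such number.

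**PROPOSITION 4.** Under (H), $E\,L\le C\sqrt d\,\ell^{3/2}$.

**PROOF.** If $\mathcal T$ has at most one point, then $L=0$. Otherwise let $T=\sup\mathcal T\in(0,\infty]$ and let $\bar x$ be the end of the arc. If $T=\infty$, the path is constant on its last piece, so $\bar x$ is well defined.

Let $B$ be the active set at $\bar x$. Put $k=|B|$ and $D=\det(A_BA_B^T)^{1/2}$, with $D=1$ if $k=0$. By (2), or by Proposition 1c) if $T=\infty$,

$$c=\bar x/T+A_B^Tu\quad\text{for some }u\ge0,\tag{9}$$

where $1/\infty=0$.

*a) The end point is regular.* We claim that, except with probability $CM^{-4}$,

$$b_j-A_j\bar x\ge M^{-5}\ \ (j\notin B),\qquad D\ge M^{-5k},\qquad k\le Cd\ell^2.\tag{10}$$

If $j\notin B$, then $x^{-j}=x$ near $T$. The norm of $x^{-j}$ is nondecreasing, so $\bar x$ is also the end of the arc $x^{-j}$. That end is independent of $b_j$. The first condition thus fails with probability at most $m\rho M^{-5}$.

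For a fixed set $B$ of $k\ge1$ independent rows, the image of the unit ball under $A_B$ has volume at most $2^kD$. It contains $b_B$ with probability at most $\rho^kD$. So the second condition fails with probability at most $\sum_{k\ge1}(m\rho)^kM^{-5k}$.

The third condition follows from (7). By Proposition 2, the exceptional event contributes at most $C$ to $E\,L$. From now on we assume (10).

*b) An increasing family of convex bodies.* For $0<t<T$ write $x=x(t)$ and $\lambda=\lambda(t)$. Put

$$s=b_B-A_Bx=A_B(\bar x-x)\ge0,\qquad\gamma(t)=c^T(\bar x-x)=\int_t^T\|\dot x\|^2 .$$

By (2),

$$M^{-5}\sum_{j\notin B}\lambda_j\le\lambda^T(b-A\bar x)=(tc-x)^T(x-\bar x)=-t\gamma(t)+x^T(\bar x-x)\le1 .$$

Let $\mu(t)=\lambda_B-tu$. By (2) and (9),

$$A_B^T\mu(t)=\frac tT\,\bar x-x-\sum_{j\notin B}\lambda_jA_j^T,$$

and this vector has norm at most $H=3M^5$. Therefore both $0$ and $\mu(t)$ belong to

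$$Q_t=\{\mu\in\mathbb R^k:\ \mu\ge-tu,\ \|A_B^T\mu\|\le H\}.$$

These sets increase with $t$. Suppose that $k\ge1$. Each $Q_t$ contains the simplex $\{\mu\ge0:\mathbf 1^T\mu\le H\}$, and it lies in an ellipsoid of volume at most $(2H)^k/D$. Hence, for all $t<t'$,

$$\frac{\operatorname{vol}Q_{t'}}{\operatorname{vol}Q_t}\le\frac{2^kk!}D\le M^{6k}.\tag{11}$$

Let $W_i(t)$ be the width of $Q_t$ in coordinate $i$. Since $\lambda_B^Ts=0$, every $\mu\in Q_t$ satisfies

$$(\mu_i+tu_i)s_i\le(\mu+tu)^Ts=(\mu-\mu(t))^TA_B(\bar x-x)\le4H .$$

If $s_i>0$, then $\mu_i(t)=-tu_i$. It follows that

$$tu_i\le W_i(t)\le4H/s_i\qquad\text{whenever }s_i>0.\tag{12}$$

*c) Few scales are heavy.* Put $\eta=M^{-4}$. Call a number $t=2^q<T$, with $q$ an integer, *heavy* if $t\gamma(t)>\eta$, and *light* otherwise. At most $C\ell$ of these numbers satisfy $t\ge\eta T/4$.

By (9), $t\gamma(t)\le2t/T+tu^Ts$. So for each remaining heavy $t$ there is an $i\in B$ with $tu_is_i>\eta/(2k)$. We choose one such $i$ as the *label* of $t$. Then $u_i>0$, and (12) gives

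$$tu_i\le W_i(t)\le8M^{10}\,tu_i .$$

Let $t\le t'$ have the same label $i$. Let $a$ be the largest volume of a section of $Q_{t'}$ orthogonal to coordinate $i$. Then $\operatorname{vol}Q_t\le aW_i(t)$. The two cones over that section show that $\operatorname{vol}Q_{t'}\ge aW_i(t')/k$. Hence

$$\frac{\operatorname{vol}Q_{t'}}{\operatorname{vol}Q_t}\ge M^{-12}\,\frac{t'}t.\tag{13}$$

By (11) and (13), only finitely many numbers are labelled. Let $t_1$ be the smallest, and let $t_1'$ be the largest with the same label. Let $t_2$ be the next labelled number after $t_1'$, let $t_2'$ be the largest with the label of $t_2$, and so on. We obtain at most $k$ disjoint intervals $[t_p,t_p']$, which contain all the labelled numbers.

Multiply the inequalities (13) for these intervals. Since the volumes are monotone, (11) gives

$$\prod_p\frac{t_p'}{t_p}\le M^{18k}.$$

So there are at most $C(k+1)\ell\le Cd\ell^3$ heavy numbers.

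*d) Summation of the lengths.* For $t=2^q<T$, let $L_q$ be the length of the arc on $[t,t^+]$, where $t^+=\min\{2t,T\}$. By the Cauchy–Schwarz inequality,

$$L_q^2\le t\int_t^{t^+}\|\dot x\|^2\le\min\Big\{t\gamma(t),\ \int_t^{t^+}\tau\|\dot x(\tau)\|^2d\tau\Big\}.$$

By (3), $\sum_qL_q^2\le1$. So the heavy intervals have total arc length at most $C\sqrt{d\ell^3}$.

A light interval has $L_q\le\sqrt\eta$. Fix a piece, on which the speed is constant. The full light intervals $[t,2t]$ contained in its closure contribute at most $2\sqrt\eta$, by summing a geometric series. At most two other intervals overlap the piece. So the light intervals contribute at most $4\sqrt\eta\,(N+1)$ in all. By Proposition 2, this has expectation at most $4$. □

We can now state the main result.

**THEOREM 1.** Assume (H), let $R\ge\sigma$, and put $\rho=R/\sigma$. Then

$$E\,N(R)\le C\,\rho\,\min\{n,\rho^2\}\,\ln^{7/2}(3m\rho).$$

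**PROOF.** Combine Proposition 3, for $I=[0,\infty)$, with Proposition 4. □

## 4. LINEAR PROGRAMS WITH MANY FALSE PLATEAUS

The next construction uses repeated folding of an interval. This idea comes from [18] and was used for smoothed lower bounds for the simplex method in [19]. We let many folding blocks move one after another. All of them drive one common variable back and forth across a family of kinks whose positions are set by the noise.

**THEOREM 2.** There is an absolute constant $C$ with the following property. Let $\rho=R/\sigma\ge C$ and $n\ge C\ln\rho$, and put $d=\min\{n,\rho^2\}$. Then there is a program satisfying (H), with $n$ variables, $m\le2d$ constraints and $O(m)$ nonzero matrix entries, for which the following holds with probability at least $1/2$. The program has a solution of norm at most $R$, and its least norm path has at least

$$\frac{\rho\,d}{C\ln^{7/2}\rho}$$

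false plateaus.

**PROOF.** Put $\Lambda=\log_2\rho$ and $\Delta=3\sqrt\Lambda$. Let $P=\lfloor d/(C_1\Lambda)\rfloor$, where $C_1$ is a large absolute constant. By the hypotheses we may suppose that $P$ exceeds any given constant. An integer $k\in[1,\Lambda]$ will be chosen at the end. For $i=0,\dots,k$ put

$$h=16(k+2)\Delta,\qquad D_i=2^{k-i}h,\qquad\beta_i=\frac{k+1-i}{k+1}\,2^{-i},\qquad\Xi=14(k+1)D_0 .$$

For $p,j=1,\dots,P$, the variables are the blocks $y_p=(y_{p,0},\dots,y_{p,k})$ and the scalars $\xi_p$, $z_j$ and $w$. The unperturbed constraints are

$$\begin{aligned}
&0\le y_{p,0}\le D_0,\qquad y_{p,i}\ge\pm(y_{p,i-1}-D_i)\quad(i=1,\dots,k),\\
&\xi_p\ge\Xi+\beta^Ty_p,\qquad w\ge h/2-y_{p,k},\qquad z_j\ge3\Delta\pm\frac w{h\sqrt P}.
\end{aligned}$$

The objective is $\sum_p\Theta^{-p}y_{p,0}$, with $\Theta$ specified below.

We have used $P(k+3)+1\le d$ variables and $m=2P(k+3)\le2d$ constraints. Any further variables remain zero along the path.

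Add an independent standard normal variable to each constant term. All rows have norm at most $2$, so division by $2$ gives (H) with $\sigma=1/2$. By scaling, it suffices to treat this value of $\sigma$, with $R=\rho/2$. With probability at least $9/10$, all the noise terms have absolute value at most $\Delta$. The deterministic estimates below are made on this event.

*a) The variables $z$ and $w$.* Let $g_j^\pm$ be the noise in the two constraints on $z_j$. Put $\kappa_j=(g_j^--g_j^+)/2$. The two constraints together say that

$$z_j\ge z_j(w):=3\Delta+\frac{g_j^++g_j^-}2+\Big|\frac w{h\sqrt P}-\kappa_j\Big| .$$

Here $z_j(w)>0$, so equality holds along the path. Also $z_j(w)\le5\Delta$ for $|w|\le h$. The function

$$\Psi(w)=\tfrac12w^2+\tfrac12\sum_jz_j(w)^2$$

is strictly convex and has kinks at the points $h\sqrt P\kappa_j$.

Without conditioning, the variables $\operatorname{sign}(\kappa_j)z_j(0)$ are independent and symmetric, with second moment at most $16\Delta^2$. So their sum has absolute value at most $16\Delta\sqrt P$ with probability at least $15/16$.

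The $\kappa_j$ are independent and normal with variance $1/2$. The expected number of kinks is therefore at most $1.2\sqrt P$ in $[-h,h]$, and at least $\sqrt P/16$ in $[h/8,h/4]$. By Chebyshev's inequality, with probability tending to one as $P$ grows, the actual numbers are at most $2\sqrt P$ and at least $\sqrt P/20$.

All these events hold together with probability at least $1/2$, and we assume them. For $|w|\le h$, the one-sided derivatives of $\Psi$ then satisfy

$$|\Psi'(w)-w|\le\frac{16\Delta\sqrt P+P\cdot P^{-1/2}+2\sqrt P\cdot10\Delta}{h\sqrt P}\le1 .$$

The three terms account for the value at $0$, the change of the terms without a kink in $[-h,h]$, and the change of the others. Thus the minimizer $w_0$ of $\Psi$ lies in $[-1,1]$, and $\Psi$ is $2h$-Lipschitz on $[-h,h]$.

Given feasible blocks, let $F$ be the minimum of $\frac12\|x\|^2$ over the other variables. All $y_{p,i}$ are at least $-\Delta$. At the minimum, therefore, $\xi_p$ equals its lower bound, which is at least $\Xi/2$. Moreover,

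$$w=\max\Big\{w_0,\ \max_p\,(h/2-y_{p,k}+g_p)\Big\}\in[-1,h],\tag{14}$$

where $g_p$ is the noise in the corresponding constraint.

*b) The blocks move one at a time.* Call a block *tight* if each of its components with $i\ge1$ equals the larger of its two lower bounds. By induction, a tight feasible block $\tilde y$ satisfies $|\tilde y_i|\le D_i+(i+1)\Delta\le2D_i$.

Fix all blocks but one. Let $y$ and $\tilde y$ be feasible values of that block, with $\tilde y$ tight and $e_0=y_0-\tilde y_0\ge0$. For $i\ge1$, let $e_i\ge0$ be the excess of $y_i$ over its larger lower bound. That bound is a 1-Lipschitz function of $y_{i-1}$. Hence

$$|y_l-\tilde y_l|\le\sum_{i\le l}e_i,\qquad y_l-\tilde y_l\ge e_l-\sum_{i<l}e_i .$$

We also have $\beta_i-\sum_{l>i}\beta_l\ge2^{-i}/(k+1)$. Using the convexity of the squares and the Lipschitz bound on $\Psi$, we obtain

$$\begin{aligned}
F(y)-F(\tilde y)&\ge\tfrac12\Xi\,\beta^T(y-\tilde y)+\tilde y^T(y-\tilde y)-2h|y_k-\tilde y_k|\\
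&\ge\sum_{i=0}^ke_i\,(7D_i-4D_i-2h)\ \ge\ \sum_{i=0}^ke_i .
\end{aligned}\tag{15}$$

The objective involves only the components $y_{p,0}$. So (15) with $e_0=0$ shows that all blocks are tight along the path.

For tight blocks, regard $F$ as a function of $y_{1,0},\dots,y_{P,0}$. By (15), its difference quotients in each variable are at least $1$. They are also bounded above by a number independent of the noise, and we call this number $\Theta-1$.

Consequently $y_{p,0}$ is at its lower bound for $t<\Theta^p$, and at its upper bound for $t>(\Theta-1)\Theta^p$. Thus these variables traverse their ranges continuously, one after another.

*c) Counting the plateaus.* Without noise, the last component $y_k$ of a tight block is a 1-Lipschitz function of $y_0\in[0,2^kh]$. It equals $h$ at the even multiples of $h$ and $0$ at the odd multiples. The noise changes this function by at most $k\Delta$, and it moves the ends of the range by at most $\Delta$.

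By (14), blocks at either end of their range do not affect $w$. While block $p$ moves, $w$ alternates between $w_0<h/8$ and values above $h/4$. It crosses $[h/8,h/4]$ at least $2^k$ times. So the path has at least $P\,2^k\sqrt P/20$ distinct points at which $w$ is a kink in $[h/8,h/4]$.

At such a point the active constraints determine all the variables in use:

- The two constraints on one $z_j$ determine $w$.
- The constraint linking $w$ to the moving block determines $y_{p,k}$, and tightness determines the rest of that block.
- The other blocks are determined by their active bounds and by tightness.
- Every $\xi_p$ and every $z_j$ is at a lower bound.

Hence $J_Sc=0$ for the active set $S$. By Proposition 1, $S$ is the active set of a piece. This piece is a false plateau, since the path moves again later.

*d) Choice of $k$.* The program is feasible and its objective is bounded. By the estimates above, the whole path has norm at most $C_0\sqrt P\,(k+1)^22^k\Delta$, where $C_0\ge1$ is an absolute constant.

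Let $k$ be the largest integer for which this quantity is at most $\rho/2$. Since $\sqrt P\Delta\le3\rho/\sqrt{C_1}$, we have $k\ge1$ when $C_1$ is large. Clearly $k\le\Lambda$. By maximality, $2^k\sqrt P\ge\rho/(C\Lambda^{5/2})$. The number of false plateaus is therefore at least $P\rho/(C\Lambda^{5/2})$, which gives the stated bound. □

**REMARK.** For $R=\sigma\sqrt n$, the components of the solution are on average no larger than the noise. Even then, Theorems 1 and 2 show that the worst expected number of false plateaus has order $n^{3/2}$, up to logarithmic factors.

## 5. PIVOTING ALGORITHM FOR LINEAR PROGRAMMING

By Proposition 1 the path can be followed by ratio tests, as in [14].

**PATH procedure**

Start with $t=0$ and the active set $S$ of $x(0)$. Increase $t$ until a component $f_j^S(t)$ decreases to zero. Remove $j$ from $S$ if it belongs to $S$, and add it otherwise. This is one *pivot*. Repeat, and stop when no component of $f^S$ is decreasing.

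A pivot requires a fixed number of products with $A$ and $A^T$, and the update of a triangular factor of $A_SA_S^T$. The matrix $A$ is never modified.

The starting point can be found by the same procedure, in a form of Lemke's method [20]. For $\tau_0>\max\{0,-b_1,\dots,-b_m\}$, consider

$$\text{Max }\xi\quad\text{s.t. } Ax+\xi\mathbf 1\le b+\tau_0\mathbf 1.\tag{16}$$

Its least norm path starts at the origin with no active constraints.

**ALGORITHM**

Step 0: Choose an integer $\tau_0>\max\{0,-b_1,\dots,-b_m\}$.

Step 1: Apply PATH to (16) until $\xi=\tau_0$. If this value is never reached, stop: (1) is infeasible.

Step 2: Take the current $x$ as $x(0)$ and apply PATH to (1).

Step 3: From the last piece, return an improving ray, or else the least norm solution, the dual solution and $\varepsilon^*$, as in Proposition 1c).

**THEOREM 3.** Under (H), the algorithm terminates with a correct answer with probability one. Let $R\ge\sigma$ and $\rho=R/\sigma$, and let $\mathcal E$ be the event that (1) has a solution of norm at most $R$. Then the total number $\Pi$ of pivots satisfies

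$$E\,[\Pi\,1_{\mathcal E}]\le C\,\rho\,\min\{n,\rho^2\}\,\ln^{7/2}(3m\rho).$$

The algorithm uses neither $R$ nor $\sigma$.

**PROOF.** With probability one, Proposition 1 applies to (1) and to (16), for all integers $\tau_0$ and for $\tau_0=2R$.

Let $z(\tau)$ be the point of least norm in $\{x:Ax\le b+\tau\mathbf 1\}$. Along the path of (16), $\xi$ is continuous and nondecreasing, and $x=z(\tau_0-\xi)$. The optimal value of (16) is at least $\tau_0$ exactly when $X\ne\emptyset$. So Step 1 either detects infeasibility or ends at $z(0)=x(0)$. Correctness now follows from Proposition 1.

On $\mathcal E$, Step 2 makes $N(R)$ pivots. The pivots of Step 1 are the changes of the active set of $z(\tau)$ as $\tau$ decreases to $0$. They do not depend on the admissible value of $\tau_0$.

If $\|x(0)\|\le R$, then $b\ge-R\mathbf 1$, so we may count these pivots with the fixed value $\tau_0=2R$. Also $\|z(\tau)\|\le R$ for $\tau\ge0$. The relevant part of the path of (16) thus has norm at most $3R$. Divide the rows of (16) by $\sqrt2$ and apply Theorem 1 in dimension $n+1$. □

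The noise may also be supplied by the algorithm. This gives a statement about arbitrary, possibly degenerate, programs.

**COROLLARY 1.** Let (1) be a fixed program with $\|A_j\|\le1$ for all $j$. Suppose that it has a solution $x^*$ of norm at most a known number $R$, and let $0<\theta\le R$. Then a point $\hat x$ with

$$A\hat x\le b+\theta\mathbf 1,\qquad\|\hat x\|\le R,\qquad c^T\hat x\ge c^Tx^*$$

can be computed with an expected number of pivots at most

$$C\,\frac R\theta\,\min\Big\{n,\frac{R^2}{\theta^2}\Big\}\,\ln^5\frac{3mR}\theta .$$

**PROOF.** Put $\sigma=\theta/\sqrt{8\ln(4m)}$. Draw $g$ until $\|\sigma g\|_\infty\le\theta/2$. Each draw succeeds with probability at least $1/2$, so this conditioning at most doubles the expected number of pivots.

Replace $b$ by $b+\frac\theta2\mathbf 1+\sigma g$. The point $x^*$ remains feasible, so $\|x(0)\|\le R$. Run the algorithm, but stop Step 2 at the end $\hat x$ of the part of the path with norm at most $R$. The pivots are counted as in the proof of Theorem 3.

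If the path never leaves the ball, then $\hat x$ is optimal for the enlarged feasible set. Otherwise $\hat x=x(T)$ for some finite $T$, and $\|\hat x\|=R\ge\|x^*\|$. For $T>0$, the definition of $x(T)$ gives $c^T\hat x\ge c^Tx^*$. For $T=0$ it gives $\hat x=x^*$. □
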